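# A BANG-BANG PRINCIPLE AND AN EXPONENTIAL SWITCHING LAW FOR TRACKING A REMOTE TEMPERATURE IN A ROD OR A BALL

Claude

*Autonomous unpublished manuscript*

**Key words.** optimal control, heat equation, bang-bang control, singular arcs, Fuller phenomenon, error estimates

**AMS subject classifications.** 35K05, 49K20, 49K30, 49M25

**Abstract.** We study the linear heat equation in a rod or a ball, with a bounded boundary control that depends only on time. The cost has no Tikhonov term and tracks the temperature at the insulated end or at the center. The target is either a constant strictly between the control bounds or an analytic function satisfying a transversality condition. We prove that, unless the optimal cost is zero, the optimal control has no singular arc and its switching points do not accumulate at any positive time. For constant targets and infinite horizon, the switching frequency grows like $\exp((4\pi n+o(1))t/\ell^2)$ and the remaining cost decays doubly exponentially. Here $\ell$ is the distance from actuator to sensor, and $n$ is a positive odd integer that equals one for a constant initial temperature. For constant target and initial temperature, we deduce a control error estimate away from the final time, and show that approximating the control requires exponentially small time steps.

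**1. Introduction.** Let $\Omega$ be a rod or a ball, heated through a part $\Gamma_c$ of its boundary $\Gamma$, and let $0<T\le\infty$. Our subject is the problem

$$(\mathrm P)\quad \min_{u\in U_{\rm ad}}J(u)=\frac12\int_0^T\big(y_u(0,t)-y_d(t)\big)^2dt,$$

where $U_{\rm ad}=\{u\in L^\infty(0,T):\alpha\le u\le\beta\}$ with real numbers $\alpha<\beta$, and $y_u(x,t)$ solves

$$\begin{cases}\partial_ty-\operatorname{div}(a\nabla y)=0&\text{in }\Omega\times(0,T),\\ a\,\partial_ny+by=b\,u(t)&\text{on }\Gamma_c\times(0,T),\\ \partial_ny=0&\text{on }(\Gamma\setminus\Gamma_c)\times(0,T),\\ y(\cdot,0)=y_0&\text{in }\Omega.\end{cases}\tag{1.1}$$

The following hypotheses are in force throughout.

(A1) Either $\Omega=(0,1)$, $\Gamma_c=\{1\}$, $a$ is Lipschitz and positive on $[0,1]$, and $\ell=\int_0^1a^{-1/2}dx$; or $\Omega\subset\mathbb R^d$ is the ball with center $0$ and radius $\ell$, $\Gamma_c=\Gamma$, and $a=1$.

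(A2) $b>0$ is constant and $y_0\in L^\infty(\Omega)$.

(A3) Either $y_d$ is a constant in $(\alpha,\beta)$; or $T<\infty$, $y_d$ is analytic near $[0,T]$, and its feedforward control $u_d$, defined in (2.6), takes the values $\alpha,\beta$ only at times $t<T$ with $u_d'(t)\ne0$.

For semilinear parabolic problems with time-dependent controls and no Tikhonov term, Casas, Mateos and Rösch [2] proved error estimates under two hypotheses on the unknown solution. A second order condition in the norm of the state gives estimates for the states. Estimates for the controls need, in addition, that the switching function $\bar\psi$ satisfy

$$\operatorname{meas}\{t\in[0,T]:|\bar\psi(t)|\le\varepsilon\}\le C\varepsilon^{\varrho}\quad\forall\varepsilon>0\tag{1.2}$$

for some $\varrho>0$. This excludes singular arcs by assumption. Related hypotheses appear in [3, 11]. Problem (P) is a basic model of an actuator separated from the observation, and for finite $T$ it violates both hypotheses (Remark 5.3). We therefore ask what its optimal control actually looks like.

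There are good reasons to expect a singular arc. A constant target in $(\alpha,\beta)$ can be reached in finite time and then held exactly by an admissible control (Remark 5.2). In Fuller's problem, the finite dimensional analogue, the optimal control does this after infinitely many switchings [7, 17]. The classical bang-bang theorems for boundary control concern terminal observation and use the analyticity in time of the adjoint state [5, 9, 16]. Even there, switching points can accumulate at $T$ [4]. In (P) the adjoint equation has a source that is in general only of Gevrey order two, so that argument is not available.

Our first result, Theorem 5.1, is that the singular arc is never reached. If $J(\bar u)>0$, the optimal control $\bar u$ is bang-bang and its switching points do not accumulate at any finite positive time.

Our second result, Theorem 6.1, describes what replaces Fuller's phenomenon for constant targets. If $T=\infty$ and $J(\bar u)>0$, the number $N_\infty(t)$ of switching points in $[t,t+\ell^2]$ satisfies

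$$\lim_{t\to\infty}\frac{\log N_\infty(t)}{t}=\frac{4\pi n}{\ell^2}$$

with $n$ odd and positive, and $n=1$ if $y_0$ is constant. The remaining cost decays doubly exponentially, in contrast with the exponential turnpike property of regularized problems [8]. We know of no earlier version of either result.

The constant has a simple explanation. An input with large, slowly varying frequency $\omega(t)$ returns from the state and adjoint equations with the phase delay $\ell^2\omega'/(4\omega)$. Optimality asks this delay to be an odd multiple of $\pi$. To obtain a proof, we compare $\bar u$ with square waves of increasing frequency, count the sign changes of the difference, and average over the phase of the wave.

Several ingredients are borrowed. The counting descends from the Budan–Fourier theorem and the theory of variation diminishing kernels [10], and our index is related to the discrete Lyapunov function of [14]. Comparison with square waves goes back to Kolmogorov [12]. The contours in Lemma 4.2 are of the kind used in [15], and the Gevrey cutoffs come from the flatness method [1, 13].

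Our setting is not a generalization of [2], which treats semilinear equations and distributed actuators. We use linearity, and the fact that the transfer function of (1.1) has real poles and no zeros. We do not know whether $n>1$ occurs.

Section 2 collects properties of the transfer function. Section 3 contains the optimality conditions and the index, and section 4 the comparison theorem. The two main results are proved in sections 5 and 6. Section 7 treats the numerical approximation of the controls.

**2. Auxiliary results.** By scaling, we assume $\ell=1$ and $\beta-\alpha=1$, except in the statements of Theorems 5.1, 6.1 and 7.1. A constant target is subtracted from all temperatures, so that then $y_d=0$ and $\alpha<0<\beta$. We write $D=-\mathrm i\,\partial_t$. A smooth function is *flat* at a point if it vanishes there with all its derivatives.

Let $0<\lambda_1<\lambda_2<\cdots$ be the eigenvalues associated with (1.1), keeping only the radial ones for the ball. Prüfer's transformation, or the asymptotics of Bessel functions, gives

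$$\sqrt{\lambda_k}=\pi k+O(1).\tag{2.1}$$

For $0\le k\le\infty$, omitting the index $\infty$, we set

$$E_k(p)=\prod_{j\le k}\Big(1+\frac p{\lambda_j}\Big),\qquad P_k(\xi)=\prod_{j\le k}\Big(1+\frac{\xi^2}{\lambda_j^2}\Big),\qquad L_k=\log P_k,\qquad Q_k=\frac P{P_k}.$$

For $k\ge1$, let $K_k$ and $H_k$ have the Fourier transforms $1/E_k(\mathrm i\xi)$ and $1/P_k(\xi)$. They are convolutions of one-sided and two-sided exponential densities, respectively. Hence they are probability densities, $K_k$ is supported in $[0,\infty)$, $K$ and $H$ are smooth, and $H=K*K(-\cdot)$. Moreover, $K_k\to K$ in $L^1$ and $H_k\to H$ in $W^{1,1}$.

Let $\Phi(\cdot,p)$ be the (radial) solution of $\operatorname{div}(a\nabla\Phi)=p\Phi$ with $\Phi(0)=1$ and $\nabla\Phi(0)=0$. The value of $\Phi+b^{-1}a\,\partial_n\Phi$ on $\Gamma_c$ is an entire function of $p$ of order $1/2$. It equals one at $p=0$, and its zeros are simple and equal to $-\lambda_k$. By Hadamard's theorem it is $E(p)$. Extending $u$ by zero and taking Laplace transforms, we get

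$$y_u(0,t)=(K*u)(t)+\eta_0(t),\tag{2.2}$$

where the free response $\eta_0$ is bounded. For $t>0$, both $\eta_0$ and $K$ are series $\sum c_ke^{-\lambda_kt}$ with polynomially bounded coefficients. Thus they are analytic there and are annihilated by $E(\partial_t)$.

By (2.1), the counting function of the eigenvalues is $\sqrt\lambda/\pi+O(1)$. Comparing sums with integrals, we find for $|\xi|\ge1$ and $|\arg\xi|\le\pi/8$, uniformly in $k$,

$$|L_k^{(j)}(\xi)|\le C|\xi|^{1/2-j}\quad(j=0,1,2),\qquad L'(\xi)=(2\xi)^{-1/2}+O(|\xi|^{-1}).\tag{2.3}$$

Likewise $\log E(p)=\sqrt p+O(\log p)$ as $p\to+\infty$. Write $E(p)=\sum e_jp^j$ and $Q_k(\xi)=\sum Q_{k,j}\xi^j$. These coefficients are nonnegative, and for $j\ge1$

$$e_j\le C\frac{1.1^j}{(2j)!},\qquad Q_{k,j}\le\Big(\frac Cj\Big)^{2j},\qquad \|H^{(j)}\|_{L^1}\le C\,0.6^j(2j)!.\tag{2.4}$$

For the first two bounds, evaluate the series at $p=4j^2$ and $\xi=j^2$. The third follows from $\xi^je^{-1.4\sqrt\xi}\le1.4^{-2j}(2j)!$ and Carlson's inequality $\|f\|_{L^1}^2\le C\|\hat f\|_{L^2}\|\hat f'\|_{L^2}$.

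The functions $E_j(\partial_t)K$ and $P_j(D)H$ are probability densities that tend to the Dirac mass. Therefore, for $u\in L^\infty(\mathbb R)$ and $1\le k<\infty$,

$$K_k*u=\lim_{j\to\infty}\frac{E_j}{E_k}(\partial_t)(K*u),\qquad H_k*u=\lim_{j\to\infty}\frac{P_j}{P_k}(D)(H*u).\tag{2.5}$$

Both limits are uniform, and the second holds in $C^1$.

Let $\mathcal G$ be the algebra of functions with $\sup_{\mathbb R}|f^{(j)}|\le C^{j+1}j!^{3/2}$ for some $C$. It contains cutoff functions. By (2.4), $E(\pm\partial_t)$ and $P(D)$ are local operators on $\mathcal G$. Passing to the limit in the finite products gives $K*E(\partial_t)f=H*P(D)f=f$ for $f\in\mathcal G$. Finally, we define

$$u_d=E(\partial_t)y_d.\tag{2.6}$$

This function is analytic, and it equals $y_d$ if $y_d$ is constant.

**3. Optimality conditions and an oscillation index.**

THEOREM 3.1. *Problem* (P) *has a unique solution $\bar u$. Set*

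$$\bar\eta=y_{\bar u}(0,\cdot)-y_d,\qquad\bar\psi(t)=\int_t^TK(s-t)\bar\eta(s)\,ds.\tag{3.1}$$

*Then, almost everywhere, $\bar u=\alpha$ where $\bar\psi>0$ and $\bar u=\beta$ where $\bar\psi<0$.*

*Proof.* Existence follows from weak* compactness and lower semicontinuity. For $T=\infty$, note that $u=0$ has finite cost. Convolution with $K$ is injective on $(0,T)$, because $E_j(\partial_t)(K*u)\to u$ locally in $L^1$. So $J$ is strictly convex. Its derivative at $\bar u$ in a compactly supported direction $v$ is $\int\bar\psi v\,dt$, which gives the last statement. □

The next lemma absorbs the initial and final conditions into the control.

LEMMA 3.2. *Let $0<\delta<T/2$. There exist $u^\flat,u\in L^\infty(\mathbb R)$ such that*

$$u^\flat=\bar u-u_d,\ \ K*u^\flat=\bar\eta\ \text{ on }[\delta,T],\qquad u=\bar u-u_d,\ \ H*u=\bar\psi\ \text{ on }[\delta,T-\delta].$$

*If $y_d=0$ and $\delta=1$, both functions are bounded independently of $T$, and as $T\to\infty$ the function $u$ converges weakly\* to the one for $T=\infty$. If $y_d=0$ and $y_0$ is constant, we can instead take $u^\flat=u=y_0$ for $t<0$, and then the identities hold down to $t=0$.*

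*Proof.* Take $\chi_1\in\mathcal G$ equal to one on $[\delta,T]$ and supported where $\eta_0-y_d$ is analytic. By (2.2), $u^\flat=\bar u+E(\partial_t)(\chi_1(\eta_0-y_d))$ has the required properties. For constant data, the extension of $\bar u$ by $y_0$ has them too, since constants are steady states.

If $T=\infty$, take $u=u^\flat$. Otherwise $\bar\psi=H*u^\flat-r$, where $r(t)=\int_T^\infty K(s-t)(K*u^\flat)(s)\,ds$. For $t<T$, $r$ is analytic and $P(D)r=0$. Take $u=u^\flat-P(D)(\chi_2r)$, where $\chi_2\in\mathcal G$ equals one for $t\le T-\delta$ and zero for $t\ge T-\delta/2$.

For $y_d=0$ we use a fixed $\chi_1$ and translates of a fixed $\chi_2$, which gives the uniform bound. Indicating the horizon by an index, we have $J_T(\bar u_T)\le J_\infty(\bar u_\infty)$. Hence every weak* limit of $\bar u_T$ is optimal for $T=\infty$ and equals $\bar u_\infty$. The convergence of $u$ follows. □

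For $u\in L^\infty(\mathbb R)$ we write $w_0=u$, $w_k=H_k*u$ and $\psi=w_\infty$. Then

$$w_k-\lambda_k^{-2}w_k''=w_{k-1},\qquad \|w_k\|_{W^{2,\infty}}+k^3\|w_k-\psi\|_{L^\infty}\le C\|u\|_{L^\infty}\quad(k\ge1).\tag{3.2}$$

DEFINITION 3.3. *Let $\gamma_0$ be analytic near $[t_1,t_2]$, with values in $(0,\pi)$. We call $u\in L^\infty(\mathbb R)$ a relay solution on $[t_1,t_2]$ if, almost everywhere in this interval, $-\gamma_0/\pi\le u\le1-\gamma_0/\pi$, the lower bound is attained where $\psi>0$, and the upper bound is attained where $\psi<0$.*

The function $u$ of Lemma 3.2 is a relay solution, with $\gamma_0=\pi(u_d-\alpha)$, on every compact subinterval of $[\delta,T-\delta]$ where $\alpha<u_d<\beta$.

LEMMA 3.4. *Let $u\in L^\infty(\mathbb R)$ and let $\psi$ be flat at $t_0$. Then $w_k(t_0)=w_k'(t_0)=0$ for all $k\ge1$. Moreover, neither $u$ nor $-u$ is bounded below by $c|t-t_0|$, with $c>0$, in a one-sided neighborhood of $t_0$.*

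*Proof.* The first claim follows from (2.5). It gives $w_k(t)=-\lambda_k\int_{t_0}^t\sinh(\lambda_k(t-s))w_{k-1}(s)\,ds$. A lower bound as in the statement would imply, by induction,

$$|w_k(t)|\ge c\,(\lambda_1\cdots\lambda_k)^2\frac{|t-t_0|^{2k+1}}{(2k+1)!}.$$

By (2.1) the right-hand side is unbounded in $k$, contradicting (3.2). □

We now define the index. Let $Z(f)$ denote the number of sign changes of $f$ in the interval under consideration. A *chain* on $[t_1,t_2]$ is a sequence $d_0\in L^\infty$, $d_k\in W^{2,\infty}$, such that $d_k-\lambda_k^{-2}d_k''=d_{k-1}$ and $d_k\to d_\infty$ uniformly. Let $s_0$ be a piecewise constant function with values $\pm1$ and $s_0d_0\ge0$ a.e., and let $s_k=\operatorname{sgn}d_k$ for $k\ge1$. Put

$$\iota_k(t)=\begin{cases}-\operatorname{sgn}(d_kd_k')(t)&\text{if }s_{k-1}(t)s_k(t)<0,\\0&\text{otherwise.}\end{cases}$$

The *index* at $t$ is $I_d(t)=\sum_{k\ge1}\iota_k(t)$. The sum is finite if $d_\infty(t)\neq0$. We call $t$ *regular* if $d_k(t)\ne0$ for $1\le k\le\infty$, and $d_k'(t)\ne0$ whenever $s_{k-1}(t)s_k(t)<0$.

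LEMMA 3.5. *If $t_1$ and $t_2$ are regular, then $Z(d_\infty)+I_d(t_2)\le Z(s_0)+I_d(t_1)$.*

*Proof.* Since $Z(d_\infty)\le\liminf_k Z(d_k)$, it suffices to show

$$Z(s_{k-1})\ge Z(d_k)+\iota_k(t_2)-\iota_k(t_1).\tag{3.3}$$

Let $O$ be a component of $\{d_k\ne0\}$ in which $|d_k|$ has an interior local maximum. Then $s_{k-1}=s_k$ somewhere in the interior of $O$, since otherwise $|d_k|''\ge\lambda_k^2|d_k|>0$ in $O$.

Suppose $Z(d_k)\ge1$. Take a sequence of points from $t_1$ to $t_2$ at which $d_k$ alternates in sign. The observation applies to the component of each inner point. At $t_1$ there are three cases:

- If $\iota_k(t_1)=0$, then $s_{k-1}(t_1)=s_k(t_1)$ and we keep $t_1$.
- If $\iota_k(t_1)=-1$, then $|d_k|$ increases at $t_1$. The observation applies to its component, and $t_1$ supplies one more sign change of $s_{k-1}$.
- If $\iota_k(t_1)=1$, we discard $t_1$ and lose one sign change.

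The end $t_2$ is symmetric, and (3.3) follows.

Suppose $Z(d_k)=0$. If $\iota_k(t_2)-\iota_k(t_1)=1$, then $s_{k-1}(t_1)\ne s_{k-1}(t_2)$. If the difference is $2$, then $s_{k-1}=-s_k$ at both ends and $|d_k|$ has an interior maximum, so $Z(s_{k-1})\ge2$. □

For a relay solution, $I(t)$ denotes the index of $\{w_k\}$, with $s_0=\operatorname{sgn}u$ near $t$. It is odd at regular times, because $u\psi<0$ there. In a component of $\{\psi\ne0\}$, each $w_k$ with $k<\infty$ is analytic and nontrivial, and $w_k'\equiv0$ implies $w_k=w_{k-1}$. So all but countably many points of $\{\psi\neq0\}$ are regular. Time reversal preserves relay solutions and changes the sign of $I$. If $\psi$ has finitely many zeros, then $Z(\psi)=Z(s_0)$, and Lemma 3.5 shows that

$$I\text{ is nonincreasing along the regular times.}\tag{3.4}$$

**4. Comparison with rapidly switching controls.** Let $u$ be a relay solution on $[t_-,t_+]$ with $\|u\|_{L^\infty(\mathbb R)}\le B$. Given $\kappa>0$, $\kappa_*\ge0$, $t_*>t_+$ and a large number $\Lambda$, we set

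$$\omega(t)=\Lambda\exp\Big(\kappa(t-t_-)+\frac{\kappa_*}{t_*-t}\Big),\qquad\phi(t)=\int_{t_-}^t\omega\,ds,\qquad\Xi=\frac{\omega'}{4\pi\omega}.\tag{4.1}$$

Note that $\Xi'\ge0$. We assume $\phi(t_+)\ge8\pi$.

In this section $o(1)$ refers to $\Lambda\to\infty$. Constants and $o(1)$ terms may depend on $\gamma_0$, $B$, $\kappa$ and $\kappa_*$, but not on $u$, $t$, $k$ or the phase $\theta$ introduced below. If $\gamma_0$ is constant, they do not depend on $t_\pm$ or $t_*$ either.

A *bang interval* is a maximal open subinterval of $(t_-,t_+)$ in which $u$ equals the same bound a.e. It is *long* if $\phi$ increases in it by at least $4\pi$. Let $S$ be the part of $(t_-,t_+)$ outside the long bang intervals. We consider two kinds of ends $t\in\{t_-,t_+\}$.

The end $t$ is *large* if it is regular, it is an endpoint of a long bang interval, $|w_k(t)|>\omega(t)^{-1/2}$ for $1\le k\le\infty$, and $|w_k'(t)|>\omega(t)^{-1/2}$ whenever $\iota_k(t)\ne0$. Then we put $F(t)=I(t)$.

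The end $t$ is *$\delta$-small* if, with $\omega=\omega(t)$,

$$|w_k(t)|+\omega^{-1}|w_k'(t)|\le\frac\delta{P_k(\omega)}\qquad(1\le k\le\infty).\tag{4.2}$$

Then we put $F(t)=\Xi(t)$.

THEOREM 4.1. *There is $\delta_0>0$ such that, if $\delta\le\delta_0$ and each end is large or $\delta$-small, then*

$$F(t_+)\le F(t_-)+\int_S\Xi'\,dt+C\delta+o(1).$$

The proof rests on three lemmas. We say that a statement holds *near the axis* if, for every fixed $M$, it holds in the complex discs $|s-t|\le M\omega(t)^{-0.01}$, $t\in[t_-,t_+]$. Since $\kappa_*/(t_*-t)\le\log\omega(t)$,

$$\omega\text{ is holomorphic and }\omega(s)/\omega(t)=1+o(1)\text{ near the axis.}\tag{4.3}$$

Cauchy's estimates give $\omega'=O(\omega^{1.01})$ and $\omega''=O(\omega^{1.02})$. We define the phase delays

$$\Theta_k=\tfrac12\,\omega'L_k'(\omega)^2.$$

By (2.3), $\Theta_\infty=\pi\Xi+O(\omega^{-0.49})$ near the axis.

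LEMMA 4.2. *Let $\phi$ be any real phase whose derivative $\omega\ge\Lambda$ satisfies* (4.3), *and let $g$ be holomorphic and bounded near the axis. There are functions $W_k=W_k[g,\phi]$, linear in $g$, with $W_0=ge^{\mathrm i\phi}$ and $W_k\to W_\infty$, such that*

$$W_k-\lambda_k^{-2}W_k''-W_{k-1}=O\big(\lambda_k^{-2}e^{-\omega^{3/4}}\big)\qquad(1\le k<\infty),\tag{4.4}$$

$$W_k^{(j)}=\frac{(\mathrm i\omega)^j}{P_k(\omega)}e^{\mathrm i(\phi-\Theta_k)}\big(g+O(\omega^{-0.05})\big)\qquad(1\le k\le\infty,\ j=0,1,2).\tag{4.5}$$

*Moreover, $W_\infty=\Psi e^{\mathrm i\phi}+O(e^{-\omega^{3/4}})$, where $\Psi$ is holomorphic and $\Psi=P(\omega)^{-1}e^{-\mathrm i\Theta_\infty}(g+O(\omega^{-0.05}))$ near the axis. The errors at $t$ are proportional to the supremum of $|g|$ in a disc of the above kind around $t$.*

*Proof.* Evaluate $\omega$ and $\omega'$ at $t$, and let $r=\omega^{-0.1}$ and $|\mu|\le C\omega^{-1/2}$. Consider the surface $\Gamma_\mu(t)\subset\mathbb C^2$ given by

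$$s=t+\mathrm i\mu+r\sigma,\qquad\xi=\omega+\omega'\Big(\mathrm i\mu+\frac{r\sigma}2\Big)-\mathrm i\omega r\bar\sigma,\qquad\sigma\in\mathbb C,\ |\sigma|\le1.$$

On it, $|\xi-\omega|\le C\omega^{0.91}$ and $d\xi\wedge ds=2\omega^{0.8}\,d^2\sigma$, where $d^2\sigma$ is the area element. For $f(\xi)=(\mathrm i\xi)^j/P_k(\xi)$ with $j\le2$, put

$$\mathcal W_\mu[f](t)=\frac1{2\pi}\int_{\Gamma_\mu(t)}f(\xi)g(s)e^{\mathrm i\xi(t-s)+\mathrm i\phi(s)}\,d\xi\wedge ds.$$

Let $\rho=\omega^{0.4}|\sigma|$. Then $|s-t|\le C\omega^{-0.5}(1+\rho)$ and $|\xi-\omega|\le C\omega^{0.51}(1+\rho)$. Expanding $\phi$ to second order and using (2.3), we obtain

$$\begin{aligned}\mathrm i\xi(t-s)+\mathrm i\phi(s)&=\mathrm i\phi(t)+\mu(\xi-\omega)-\tfrac{\mathrm i}2\omega'\mu^2-\rho^2+O\big(\omega^{-0.08}(1+\rho^2)\big),\\ L_k(\xi)&=L_k(\omega)+L_k'(\omega)(\xi-\omega)+O\big(\omega^{-0.48}(1+\rho^2)\big).\end{aligned}\tag{4.6}$$

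Since $|P_k(\xi)|\ge1$, the integrand is $O(e^{-\omega^{0.8}/2})$ on the boundary $|\sigma|=1$. It is a holomorphic 2-form in $\mathbb C^2$, hence closed. By Stokes' theorem,

$$\mathcal W_\mu[f]-\mathcal W_0[f]\qquad\text{and}\qquad\frac d{dt}\mathcal W_0[f]-\mathcal W_0[\mathrm i\xi f]$$

are integrals over points with $|\sigma|=1$. Both expressions, and the time derivative of the second, are therefore $O(e^{-\omega^{3/4}})$.

For $\mu=0$ and $f=1$, the integrand is $e^{-\rho^2}$ times a holomorphic function of $\sigma$. The mean value property gives $\mathcal W_0[1]=(1-e^{-\omega^{0.8}})ge^{\mathrm i\phi}$. Hence the functions $W_k=\mathcal W_0[1/P_k]$, $k\ge1$, satisfy (4.4).

Now take $\mu=L_k'(\omega)$. The terms linear in $\xi-\omega$ in (4.6) cancel. Also $g(s)=g(t)+O(\omega^{-0.09})$ and $\xi/\omega=1+O(\omega^{-0.09})$. Integrating the Gaussian yields (4.5), because $P_k(\omega)\le e^{C\sqrt\omega}$ makes the boundary errors negligible.

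Finally, let $\Psi=e^{-\mathrm i\phi}\mathcal W_{L'(\omega)}[1/P]$. Written as an integral in $\sigma$, it is holomorphic in $t$ near the axis. The same evaluation applies there, since $\arg\omega=o(1)$. □

Let $\theta$ be uniformly distributed in $[0,2\pi)$, with probability $\mathbb P$ and expectation $\mathbb E$. Write $|\cdot|_{2\pi}$ for the distance to $2\pi\mathbb Z$. For $\gamma\in(0,\pi)$ put

$$q_k(\vartheta)=\frac2\pi\sum_{j\ge1}\frac{\sin j\gamma}{j^{2k+1}}\cos j\vartheta,\qquad q_\infty(\vartheta)=\frac2\pi\sin\gamma\cos\vartheta.$$

Then $q_0=\mathbf 1_{\{|\vartheta|_{2\pi}<\gamma\}}-\gamma/\pi$ and $q_k''=-q_{k-1}$. These functions are even and have mean zero. By induction, and directly for $k=\infty$,

$$q_k'<0\text{ in }(0,\pi),\qquad q_k(0)>0>q_k(\pi)\qquad(1\le k\le\infty).\tag{4.7}$$

LEMMA 4.3. *There are real functions $\gamma$, $A$, $\Theta$ of $t$ with*

$$\gamma=\gamma_0+o(1),\quad\gamma'=O(1),\quad AP(\omega)=\tfrac2\pi\sin\gamma+o(1),\quad\Theta'=\pi\Xi'+O(\omega^{-0.04}),$$

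*and functions $V_k(t;\theta)$ with $V_0=v:=\mathbf 1_{\{|\phi+\theta|_{2\pi}<\gamma\}}-\gamma_0/\pi$, such that the following hold for $k\ge1$, including $k=\infty$ in* (c) *and* (d).

(a) $V_k-\lambda_k^{-2}V_k''-V_{k-1}=O(\lambda_k^{-2}e^{-\omega^{3/4}})$, $\ |V_k|+|V_k'|\le C/\omega$, *and* $|V_k-V_\infty|\le Ck^{-3}$.

(b) $V_\infty=A\,[\cos(\phi+\theta-\Theta)+\cos\gamma+O(e^{-c\sqrt\omega})]$.

(c) *With $\vartheta_k=\phi+\theta-\Theta_k$ and $\bar m_k=\frac2\pi\sin\gamma\cos\gamma/Q_k(\omega)$,*

$$P_k(\omega)V_k=q_k(\vartheta_k)+\bar m_k+o(1),\qquad\omega^{-1}P_k(\omega)V_k'=q_k'(\vartheta_k)+o(1).$$

(d) $\mathbb P(|V_k(t)-z|\le\varepsilon)+\mathbb P(|V_k'(t)-z|\le\varepsilon)\le C(P(\omega)\varepsilon)^{1/2}$ *for all $z\in\mathbb R$ and $\varepsilon>0$.*

*Proof.* Apply Lemma 4.2 to $g_0=\frac2\pi\sin\gamma_0$. Then $\Psi=g_0P(\omega)^{-1}e^{-\mathrm i\Theta_\infty+h}$ with a holomorphic $h=O(\omega^{-0.05})$. Separating $h$ into its real and imaginary parts on the axis, and continuing both holomorphically, we get $\Psi=Ae^{-\mathrm i\Theta}$. Cauchy's estimate gives the formula for $\Theta'$.

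We next construct the slowly varying part of $V_k$. Let $m=A\cos\gamma_0$ and $m_k=Q_k(D)m$, so that $m_k-\lambda_k^{-2}m_k''=m_{k-1}$. By (2.3), $|m(s)|\le CA(t)\exp(\omega^{0.6}|s-t|)$ near the axis. Cauchy's estimate with radius $\min\{j\omega^{-0.6},\omega^{-0.01}\}$ gives

$$|m^{(j)}|\le CA\,\max\{e\omega^{0.6},\,ej\omega^{0.01}\}^j.$$

By (2.4), the terms with $j>\omega^{0.59}$ in the series for $m_k$, $m_k'$ and $m_k''$ add up to $O(A/\omega)$. As $Q_k$ is even, $Q_k(e\omega^{0.6})-1\le e^2\omega^{-0.8}Q_k(\omega)$. Consequently,

$$|m_k-m|+\omega^{-1}|m_k'|+\omega^{-2}|m_k''|=o(1)\,AQ_k(\omega),\qquad|m_0|\le CAP(e\omega^{0.6})\le e^{-c\sqrt\omega}.\tag{4.8}$$

The same argument bounds $m_0$ near the axis. We set $\gamma=\gamma_0+\pi m_0$, so that $v=m_0+q_0(\phi+\theta)$, and we define

$$V_k=m_k+\operatorname{Re}\Big(e^{\mathrm i\theta}W_k\big[\tfrac2\pi\sin\gamma,\phi\big]\Big)+\sum_{j\ge2}\sum_\pm\frac{\pm1}{\pi j}\operatorname{Im}\Big(e^{\mathrm ij\theta}W_k[1,j(\phi\pm\gamma)]\Big).$$

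For $k=0$ this is the Fourier series of $v$. Lemma 4.2 applies uniformly to the frequencies $j\omega_\pm=j(\omega\pm\gamma')$. Summing (4.4) and (4.5) gives the first two claims of (a), where for $k=1$ the equation is first read in the sense of distributions. It also gives $|V_k''|\le C$ for $k\ge2$, and hence the third claim.

Claim (b) follows from $\gamma-\gamma_0=O(e^{-c\sqrt\omega})$, the linearity in $g$, and the bound $P(\omega)/P(j\omega_\pm)\le e^{-c\sqrt{j\omega}}$ for $j\ge2$.

For (c), let $j\ge2$. The ratio $P_k(\omega)/P_k(j\omega_\pm)$ decreases with $k$. For fixed $k$ it is $j^{-2k}(1+o(1))$, and the phase delay of the $j$th harmonic is $O((j\omega)^{-0.99})$. Together with (4.8), this proves (c) for each fixed $k$. For $k\ge k_0$, the harmonics $j\ge2$ on both sides of (c) are as small as we wish if $k_0$ and $\Lambda$ are large. So (c) is uniform in $k$. For $k\ge2$ the series can be differentiated twice in $\theta$, and the errors in (c) are $o(1)$ in $C^2$ with respect to $\theta$.

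By (4.7), for $2\le k\le\infty$ the functions $q_k$ and $q_k'$ have only nondegenerate critical points. They form a compact set in $C^2$ when $\gamma$ ranges over a compact subset of $(0,\pi)$. This proves (d) for $k\ge2$.

For $k=1$ the ratio above is $c_\pm j^{-2}(1+O((j\omega)^{-2}))$, with $c_\pm=1+o(1)$ independent of $j$. The sawtooth series is bounded and $\sum j^{-1.05}<\infty$. Therefore $P_1(\omega)\partial_\theta^2V_1$ and $\omega^{-1}P_1(\omega)\partial_\theta V_1'$ both equal $-q_0(\phi+\theta)+o(1)$ a.e. This function is bounded away from zero and changes sign twice per period, which proves (d). □

From now on $d_k=w_k-V_k$. This sequence is only approximately a chain, but the formula for $I_d$ makes sense. By (d), any given $t$ is regular for almost every $\theta$.

LEMMA 4.4. *Let $t$ be a $\delta$-small end, with $\delta$ small enough, and let $s_0(t)=-\operatorname{sgn}v(t)$. Then $\mathbb E\,I_d(t)=\Xi(t)+O(\delta)+o(1)$.*

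*Proof.* For bounded $k$ we have $\bar m_k=o(1)$. For large $k$, $q_k$ is close to $q_\infty$ and $|\bar m_k|\le q_\infty(0)|\cos\gamma|$. By (4.2), (4.7) and Lemma 4.3(c), there is thus a small $c_1>0$ such that, for every integer $j$,

$$\begin{aligned}-s_k&=(-1)^j&&\text{if }|\vartheta_k-j\pi|\le2c_1,\ k\ge0,\\ \operatorname{sgn}d_k'&=(-1)^j&&\text{if }j\pi+c_1\le\vartheta_k\le(j+1)\pi-c_1,\ k\ge1.\end{aligned}$$

Let $n_k$ be the integer closest to $\vartheta_k/\pi$ among those with $(-1)^{n_k}=-s_k$. Since $0\le L_k'(\omega)-L_{k-1}'(\omega)\le2/\omega$, we have $|\vartheta_k-\vartheta_{k-1}|<c_1$ for large $\Lambda$.

If $|\vartheta_k-j\pi|\le c_1$ for some $j$, then $n_k=n_{k-1}=j$ and $\iota_k=0$. Otherwise $\vartheta_k$ and $\vartheta_{k-1}$ lie in one interval $(j\pi,(j+1)\pi)$, so $n_k,n_{k-1}\in\{j,j+1\}$. If they differ, then $\iota_k=(-1)^{n_k+j}$. In every case $\iota_k=n_{k-1}-n_k$, whence $I_d=n_0-n_\infty$.

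The function $n_0-\vartheta_0/\pi$ is odd and periodic in $\vartheta_0$, so it has mean zero. Outside a set of probability $O(\delta)+o(1)$, we have $-s_\infty=\operatorname{sgn}(\cos\vartheta_\infty+\cos\gamma)$. By the same symmetry, the bounded function $n_\infty-\vartheta_\infty/\pi$ has mean $O(\delta)+o(1)$. Finally, $\vartheta_0-\vartheta_\infty=\Theta_\infty=\pi\Xi+o(1)$. □

*Proof of Theorem 4.1. Step 1: sign changes of $d_0$.* The jumps of $v$ divide $[t_-,t_+]$ into *pulses*. Two of them are extreme and the others are inner. A pulse is *covered* if $u=v$ a.e. in it. Put $s_0=\operatorname{sgn}v$ in the covered inner pulses and in the covered extreme pulses at large ends. Put $s_0=-\operatorname{sgn}v$ elsewhere. Since $v$ always equals one of the bounds of $u$, we have $s_0d_0\ge0$.

At a large end, $s_0=\operatorname{sgn}u$, and $I_d=I$ by Lemma 4.3(a). With Lemma 4.4, this gives

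$$\mathbb E\,I_d(t_\pm)=F(t_\pm)+O(\delta)+o(1).\tag{4.9}$$

Write $[f]$ for the increment of $f$ over $[t_-,t_+]$, and $[f]_\Delta$ for its increment over an interval $\Delta$. The expected number of jumps of $v$ is $[\phi]/\pi$. If $\Delta=(t',t'')$ is a bang interval for the upper bound, the expected number of covered inner pulses in $\Delta$ is $D_\Delta^+/(2\pi)$, where

$$D_\Delta=[\phi]_\Delta-\gamma(t')-\gamma(t'').$$

For the lower bound, replace $\gamma$ by $\pi-\gamma$. There are countably many bang intervals, so almost surely no two adjacent pulses are covered. Hence

$$\mathbb E\,Z(s_0)=\frac1\pi\Big([\phi]-\sum_\Delta D_\Delta^+\Big)-p_0,\tag{4.10}$$

where $p_0$ is the sum of $\mathbb P(v(t)=u(t))$ over the large ends.

*Step 2: sign changes of $d_\infty$.* Define $\tilde v$ like $v$, with $\phi$ replaced by $\tilde\phi=\phi-\Theta+\pi$. The *core* of an inner pulse of $\tilde v$ is the subinterval in which $|\tilde\phi+\theta|_{2\pi}$ differs from $\gamma$ by more than $\omega^{-3}$. By Lemma 4.3(b), $-V_\infty\operatorname{sgn}\tilde v\ge cA\omega^{-3}$ in the cores.

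Call a core covered if $u=\tilde v$ a.e. in it. By Definition 3.3, an uncovered core contains a point with $\psi\tilde v\ge0$. At this *sample point*,

$$d_\infty\operatorname{sgn}\tilde v\ge cA\omega^{-3}.\tag{4.11}$$

Choose one sample point in each uncovered core. Along $t_-$, the sample points and $t_+$, the function $d_\infty$ changes sign at least

$$Z^*=Z(\tilde v)-2\,\#\{\text{covered cores}\}-\#\{\text{ends with }\tilde vd_\infty\le0\}$$

times. At a large end, $\tilde vd_\infty\le0$ means $\tilde v=u$, which has the same probability as $v=u$. At a small end it has probability $O(\delta)+o(1)$. Counting as in Step 1, we get

$$\mathbb E\,Z^*\ge\frac1\pi\Big([\phi]-[\Theta]-\sum_\Delta\tilde D_\Delta^+\Big)-p_0-C\delta-o(1),$$

where $\tilde D_\Delta=D_\Delta-[\Theta]_\Delta+\omega(t')^{-3}+\omega(t'')^{-3}$.

Since $\Theta'=o(\omega)$, the inequality $\tilde D_\Delta>0$ implies $[\phi]_\Delta\ge c$. While $\omega$ doubles, at most $C\omega$ such intervals begin. So the terms $\omega^{-3}$ contribute $o(1)$ in total. Apart from them, $\tilde D_\Delta^+-D_\Delta^+$ equals $-[\Theta]_\Delta$ if $\Delta$ is long, and it is at most $\int_\Delta(\Theta')^-dt$ otherwise. Subtracting from (4.10), and using $\int\omega^{-0.04}dt=o(1)$, we obtain

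$$\mathbb E\,(Z(s_0)-Z^*)\le\frac1\pi\int_S(\Theta')^+dt+C\delta+o(1)\le\int_S\Xi'\,dt+C\delta+o(1).\tag{4.12}$$

*Step 3: removal of the residuals.* Split $[t_-,t_+]$ into intervals $[t_j,t_{j+1}]$ in which $\omega$ doubles, the last one possibly shorter. Put $\omega_j=\omega(t_j)$. Let $r_k=d_k-\lambda_k^{-2}d_k''-d_{k-1}$ in $[t_j,t_{j+1}]$, and $r_k=0$ outside. Define

$$f_0=0,\qquad f_k=\tfrac12\lambda_ke^{-\lambda_k|\cdot|}*(f_{k-1}-r_k).$$

In the supremum norm,

$$\|f_k\|\le\|f_{k-1}\|+\|r_k\|,\qquad\|f_k'\|\le\|f_{k-1}'\|+\lambda_k\|r_k\|,\qquad\|f_k-f_{k-1}\|\le\frac{\|f_{k-1}'\|}{\lambda_k}+\|r_k\|.$$

By Lemma 4.3(a) and $\sum1/\lambda_k<\infty$, the functions $d_k+f_k$ form a chain on $[t_j,t_{j+1}]$, and $\|f_k\|+\|f_k'\|\le\varepsilon_j:=Ce^{-\omega_j^{3/4}}$.

We have $|d_k-d_\infty|\le Ck^{-3}$, which is at most $\varepsilon_j$ for $k\ge k_j:=\lceil C\varepsilon_j^{-1/3}\rceil$. Let $G_j$ be the event that, at both $t_j$ and $t_{j+1}$, we have $|d_\infty|>2\varepsilon_j$ and $|d_k|,|d_k'|>\varepsilon_j$ for $1\le k\le k_j$. Since $w_k$ does not depend on $\theta$, Lemma 4.3(d) gives

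$$\mathbb P(G_j^c)\le Ck_j\big(P(2\omega_j)\varepsilon_j\big)^{1/2}\le e^{-c\omega_j^{3/4}}.$$

On $G_j$ the points $t_j,t_{j+1}$ are regular for the corrected chain, and the correction changes neither the index nor the sign of $d_\infty$ there. By (4.11), it does not change the signs at the sample points either. Let $Z_j\le C\omega_j$ count the sign changes of $d_\infty$ along these points in $[t_j,t_{j+1}]$. Lemma 3.5 yields, almost surely,

$$Z_j+I_d(t_{j+1})-I_d(t_j)\le Z\big(s_0|_{[t_j,t_{j+1}]}\big)+\mathbf 1_{G_j^c}\big(C\omega_j+|I_d(t_j)|+|I_d(t_{j+1})|\big).$$

If $k\ge2$ and $\iota_k(t)\ne0$, then $|d_\infty(t)|\le Ck^{-3}$. By Lemma 4.3(d), the expectation of the last term is at most

$$C\omega_j\,\mathbb P(G_j^c)+2\sum_{k\ge1}\min\big\{\mathbb P(G_j^c),\,CP(2\omega_j)^{1/2}k^{-3/2}\big\}\le e^{-c'\omega_j^{3/4}}.$$

These bounds add up to $o(1)$, and $\sum_jZ_j\ge Z^*$. Therefore

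$$\mathbb E\,I_d(t_+)-\mathbb E\,I_d(t_-)\le\mathbb E\,(Z(s_0)-Z^*)+o(1).$$

Together with (4.9) and (4.12), this proves the theorem. □

**5. The bang-bang principle.**

THEOREM 5.1. *Assume* (A1)–(A3) *and $J(\bar u)>0$. Then, for all finite $t_1,t_2$ with $0<t_1<t_2\le T$, the function $\bar\psi$ has finitely many zeros in $[t_1,t_2)$, each of finite order. In particular, $\bar u$ is bang-bang and has finitely many switching points in $[t_1,t_2)$.*

*For a constant target, $J(\bar u)=0$ holds only if $y_0=y_d$ (rod), or if the spherical means of $y_0-y_d$ vanish (ball).*

*Proof. Part I.* We claim that if $u$ is a relay solution on an interval and $\psi$ is flat at one of its points, then $\psi$ vanishes in the whole interval.

Suppose not. After a time reversal if necessary, there are a regular time $t_-$ and a flat point $t_+>t_-$. Take $\kappa_*=0$ and any $\kappa>0$ in (4.1), so that $\Xi=\kappa/(4\pi)$. The end $t_-$ is large when $\Lambda$ is large. By Lemma 3.4, the end $t_+$ is $\delta$-small for every $\delta>0$. Letting $\Lambda\to\infty$ and $\delta\to0$ in Theorem 4.1, we get $\kappa/(4\pi)\le I(t_-)$. This is impossible, since $I(t_-)$ is finite and $\kappa$ is arbitrary.

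*Part II.* Let $\bar\psi$ be flat at $t_0\in(0,T)$, and take $u$ from Lemma 3.2 with $\delta$ small. If $u_d(t_0)\notin(\alpha,\beta)$, then (A3) gives $\pm(\bar u-u_d)\ge c|t-t_0|$ on one side of $t_0$, contradicting Lemma 3.4. Hence $u$ is a relay solution near $t_0$, and $\bar\psi=0$ near $t_0$ by Part I.

The set of flat points is therefore open and closed in $(0,T)$. If it were the whole interval, then $\bar\eta=\lim_jE_j(-\partial_t)\bar\psi=0$ and $J(\bar u)=0$. So it is empty. The zeros of $\bar\psi$ in $(0,T)$ have finite order and do not accumulate in $(0,T)$.

*Part III.* Let $T<\infty$. We show that $\bar\eta$ is not flat at $T$. Otherwise (2.5) gives $(K_k*u^\flat)(T)=0$ for all $k\geq1$. Put $u=u^\flat\mathbf 1_{\{t<T\}}$, $z_0=u$ and $z_k=K_k*u$. Then $z_k+z_k'/\lambda_k=z_{k-1}$ and $z_k(T)=0$, so $z_k=0$ for $t>T$ by induction.

It follows that $H*u$ equals $\bar\psi$ on $[\delta,T]$ and vanishes for $t\ge T$. Lemma 3.4 and (A3) force $u_d(T)\in(\alpha,\beta)$. By Part I, $\bar\psi=0$ near $T$, contradicting Part II.

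Thus $\bar\eta$ has a strict sign in some interval $(T-\varepsilon,T)$. So has $\bar\psi$, by (3.1), because $K$ is nonnegative, analytic and nontrivial on $(0,\infty)$.

*Part IV.* Let $y_d=0$ and $\bar\eta=0$. Applying $E_j(\partial_t)$ to (2.2) and letting $j\to\infty$ gives $\bar u=0$, hence $\eta_0=0$. No (radial) eigenfunction vanishes at $x=0$, so $y_0$ is orthogonal to all of them. □

*Remark 5.2.* Let $y_d=0$, and let $\chi\in\mathcal G$ pass from $0$ to $1$ in an interval of length one. The control $u=-E(\partial_t)(\chi\eta_0)$ is admissible if this interval is translated far enough to the right. It gives $y_u(0,\cdot)=(1-\chi)\eta_0$. So for long horizons the target can be reached and held. Theorem 5.1 shows that doing so is never optimal when $J(\bar u)>0$.

*Remark 5.3.* Let $T<\infty$ and $J(\bar u)>0$. Since $K$ is flat at $0$, $\bar\psi$ is flat at $T$, and (1.2) fails for every $\varrho$. The second order condition of [2] asks for $J''(\bar u)v^2\ge c\|z_v\|_{L^2(\Omega\times(0,T))}^2$, where $z_v$ is the linearized state. It is required for the admissible directions $v$ supported where $|\bar\psi|$ is small. It fails for $v=\pm\mathbf 1_{(T-\varepsilon,T)}$: the left-hand side decays faster than any power of $\varepsilon$, while the heat balance bounds the right-hand side below by $c\varepsilon^3$.

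**6. Growth of the number of switching points.** In this section $y_d$ is constant and the horizon is shown as an index. Let $N_T(t)$ be the number of switching points of $\bar u_T$ in $[t,t+\ell^2]$, and put

$$R_T(t)=\int_t^T\bar\eta_T^2\,ds,\qquad\nu_T(t)=\big(\log^+(1/R_T(t))\big)^2.$$

THEOREM 6.1. *Let $y_d\in(\alpha,\beta)$ be constant, and let $y_0$ not be one of the exceptional data of Theorem 5.1. There is an odd integer $n\ge1$ such that*

$$\lim_{t\to\infty}\frac{\log N_\infty(t)}t=\frac{4\pi n}{\ell^2},\qquad\lim_{t\to\infty}\frac1t\log\log\frac1{R_\infty(t)}=\frac{2\pi n}{\ell^2}.\tag{6.1}$$

*For every $\varepsilon>0$ there is $t_\varepsilon$ such that, for all $T\le\infty$ and $t_\varepsilon\le t\le T-t_\varepsilon$,*

$$e^{(4\pi-\varepsilon)t/\ell^2}\le N_T(t),\ \nu_T(t)\le e^{(4\pi n+\varepsilon)t/\ell^2}.\tag{6.2}$$

*If $y_0$ is constant, then $n=1$.*

We first prove three lemmas. In them, $u$ is the function of Lemma 3.2 with $\delta=1$. It is a relay solution on the compact subintervals of $[1,T-1]$, with constant $\gamma_0$. By Theorem 5.1, property (3.4) holds and the nondecreasing function $\nu_T$ is finite on $[0,T)$. All constants are independent of $T$.

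LEMMA 6.2. *For every $\delta>0$ there is $C_\delta$ such that* (4.2) *holds whenever $2\le t\le T-2$, $\omega\ge\lambda_1$ and $\nu_T(t-1)\ge C_\delta\,\omega$.*

*Proof.* Let $\chi\in\mathcal G$ be even, equal to one on $[-1,1]$ and supported in $[-2,2]$. For $M\ge2$ and $j=0,1$, split $D^jw_k$ with the multiplier $\chi(\xi/(M\omega))$.

The high frequency part is $f(D)u$, with $f=\xi^j(1-\chi(\xi/(M\omega)))/P_k(\xi)$. Expanding the product gives $P_k(\xi)/P_k(\xi/2)\ge1+\frac38\xi L_k'(\xi)$. Also $P_k(\xi/2)\ge P_k(\omega)\xi^2/(8\omega^2)$ for $|\xi|\ge2\omega$. Hence $|f|+|\xi f'|\le C\omega^2|\xi|^{j-2}/P_k(\omega)$. By Carlson's inequality,

$$|f(D)u|\le\frac{C\omega^j}{MP_k(\omega)}.$$

The inverse Fourier transform of $\chi$ satisfies $|\check\chi^{(m)}(x)|\le C^{m+1}e^{-c|x|^{2/3}}$. The low frequency part is obtained by applying the multiplier $\xi^jQ_k(\xi)\chi(\xi/(M\omega))$ to $\psi$. Expanding $Q_k$ in powers, we bound its kernel at $x$ by $C\exp(C\sqrt{M\omega}-c|M\omega x|^{2/3})$. The function $\psi$ is bounded, and (3.1) gives $|\psi|\le\|K\|_{L^2}R_T(t-1)^{1/2}$ on $[t-1,t+1]$. So at $t$ this part is at most

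$$Ce^{C\sqrt{M\omega}}\Big(e^{-\sqrt{C_\delta\omega}/2}+e^{-c(M\omega)^{2/3}}\Big).$$

Since $P_k(\omega)\le e^{C\sqrt\omega}$, it suffices to choose first $M$ and then $C_\delta$ large. □

LEMMA 6.3. *For $1\le t\le T-2$ we have $N_T(t)\le C(1+\nu_T(t+1))$.*

*Proof.* Let $z_0=u^\flat$, $z_k=K_k*u^\flat$ and $p_k=E_k(-\partial_t)\bar\psi$. On $[1,T)$ these functions are uniformly bounded, and both sequences converge to $\bar\eta$. Moreover $p_k(s)\to0$ as $s\to T$, and

$$\lambda_k^{-1}(z_kp_{k-1})'=z_{k-1}p_{k-1}-z_kp_k.$$

Sum over $k$, integrate from $t'\in[t,t+1]$ to $T$, and use $\bar u\bar\psi\le0$. This gives

$$R_T(t+1)\le R_T(t')\le\sum_{k\ge1}\frac{z_k(t')p_{k-1}(t')}{\lambda_k}\le C\sum_{j\ge0}e_j|\psi^{(j)}(t')|.\tag{6.3}$$

We may assume $N=N_T(t)\ge400$. Let $m=\lfloor\sqrt N/20\rfloor$. Some subinterval of $[t,t+1]$ of length at most $4m/N$ contains $2m$ zeros of $\psi$. By Rolle's theorem, it contains $m$ zeros of $\psi^{(j)}$ for each $j\le m$. For $t'$ in this subinterval, the interpolation error formula and (2.4) give

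$$|\psi^{(j)}(t')|\le\frac{(4m/N)^m}{m!}\|\psi^{(j+m)}\|_{L^\infty}\le C\,0.6^j(2j)!\Big(\frac{64e\,m^2}N\Big)^m\le C\,0.6^j(2j)!\,2^{-m}.$$

For $j>m$ we use (2.4) directly. Then (6.3) yields $R_T(t+1)\le C\,0.66^m$, which proves the claim. □

LEMMA 6.4. *Let $0<\kappa<4\pi n$. There are $c>0$ and $\nu_0\ge1$ with the following property. Let $2\le t_0\le T-2$ with $\nu_T(t_0-1)\ge\nu_0$, and let $[t_1,t_1+1]\subset[1,T-1]$ be at distance $h\ge1$ from $t_0$. Suppose that this interval lies to the right of $t_0$ and $I\ge n$ at its regular times, or that it lies to the left and $I\le-n$ there. Then*

$$N_T(t_1)\ge c\,\nu_T(t_0-1)\,e^{\kappa h}.$$

*Proof.* Condition (4.2) is invariant under time reversal, so it suffices to treat the first case. Fix $\kappa_*\in(0,1)$ with $\kappa+4\kappa_*<4\pi n$. Choose a regular time $t_*\in(t_1+\frac12,t_1+1)$. In (4.1) take $t_-=t_0$ and $\Lambda=\nu_T(t_0-1)/(3C_\delta)$.

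By Lemma 6.2, the end $t_-$ is $\delta$-small. Both $\omega$ and $\phi$ tend to infinity at $t_*$, so by (3.2) every $t_+<t_*$ close enough to $t_*$ is a large end.

We have $\Xi(t_-)+\int_{t_-}^{t_1}\Xi'dt=\Xi(t_1)\le(\kappa+4\kappa_*)/(4\pi)$. In $(t_1,t_+)$,

$$\Xi'=\frac{\kappa_*}{2\pi(t_*-t)^3}\le\frac{C\omega}{\Lambda e^{\kappa h}}.$$

Up to finitely many points, $S\cap(t_1,t_+)$ consists of at most $N_T(t_1)+1$ intervals, and $\int\omega\,dt\le4\pi$ in each. Theorem 4.1 gives

$$n\le\frac{\kappa+4\kappa_*}{4\pi}+C\delta+o(1)+C\,\frac{N_T(t_1)+1}{\Lambda e^{\kappa h}}.$$

The claim follows by choosing $\delta$ small and then $\nu_0$ large. □

*Proof of Theorem 6.1. Part I: the index is positive.* By the proof of Lemma 3.2, $J_T(\bar u_T)\le J_\infty(\bar u_\infty)$ and $\bar\eta_T\to\bar\eta_\infty$ on bounded intervals. Hence $\limsup_{T\to\infty}R_T(t)\le R_\infty(t)$, and the latter tends to zero as $t\to\infty$. Given $\nu_0$, there is thus $\hat t\ge2$ such that $\nu_T(\hat t)\ge\nu_0$ for all large $T\le\infty$.

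Let $t_1\ge\hat t$ be regular with $I(t_1)\le-1$, and suppose that $t_0=t_1+1+h\le T-2$ with $h\ge1$. By (3.4), Lemma 6.4 applies with $n=\kappa=1$. Together with Lemma 6.3, it gives

$$c\,\nu_T(t_1+1)\,e^h\le N_T(t_1)\le C\,\nu_T(t_1+1).$$

So $h$ is bounded. Since $I$ is odd, there is $C_1$ such that $I\ge1$ at all regular times in $[\hat t,T-C_1]$. For $T=\infty$, (3.4) shows that $I$ is eventually equal to an odd integer $n\ge1$.

*Part II: lower bounds.* Apply Lemma 6.4 with $t_0=\hat t+1$, enlarging $\hat t$ according to $\kappa$. For every $\kappa\in(0,4\pi)$ we get $N_T(t)\ge ce^{\kappa t}$ for $\hat t+2\le t\le T-C_1-1$. For $T=\infty$ and large $t$, the same holds for every $\kappa\in(0,4\pi n)$. Lemma 6.3 transfers these bounds to $\nu_T$.

*Part III: upper bounds.* Fix a regular time $t_-\ge2$ for $T=\infty$ with $I(t_-)=n$. The kernels $H_k$, $1\le k\le\infty$, form a compact set in $W^{1,1}$. By Lemma 3.2, the functions $w_k$ therefore converge locally in $C^1$ as $T\to\infty$, uniformly in $k$. So there is a threshold for $\Lambda$ above which $t_-$ is a large end of index $n$ for all large $T$.

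Let $\kappa>4\pi n$ and $\kappa_*=0$. Fix $\delta$ small and $\Lambda$ large, so that $n+C\delta+o(1)<\kappa/(4\pi)$. By Theorem 4.1, no $t_+\in[t_-+1,T-2]$ is $\delta$-small. By Lemma 6.2, this means

$$\nu_T(t_+-1)<C_\delta\Lambda e^{\kappa(t_+-t_-)}.$$

Lemma 6.3 transfers this bound to $N_T$. This proves (6.1) and (6.2).

*Part IV: constant $y_0$.* Let $T=\infty$ and use the representation with $u=y_0\ne0$ for $t<0$. By (2.5), this does not change the $w_k$ for $t>1$. By Lemma 3.4, $\psi$ is not flat at $0$, so it has finitely many zeros in each interval $[0,t_2]$.

For very negative $t_1$, all $w_k(t_1)$ have the sign of $y_0$, so $t_1$ is regular with index zero. For regular $t_2>1$, Lemma 3.5 gives

$$Z(\psi|_{[0,t_2]})+I(t_2)\le Z(u|_{[t_1,t_2]})\le1+Z(\psi|_{[0,t_2]}).$$

Hence $n=1$. □

**7. Error estimates for the controls.** Let $T<\infty$, and let $U_\tau$ be the space of piecewise constant functions on a uniform partition of $[0,T]$ with step $\tau$. Let $J_\sigma$ be a discrete cost functional with $|J_\sigma-J|\le\varepsilon_\sigma$ on $U_\tau\cap U_{\rm ad}$, and let $\bar u_\sigma$ minimize it on this set. If only the control is discretized, then $\varepsilon_\sigma=0$.

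First order estimates for the controls are known under (1.2), up to logarithms [2], and for ordinary differential equations with a prescribed bang-singular-bang structure [6]. The next theorem assumes nothing about the solution.

THEOREM 7.1. *Let $y_d\in(\alpha,\beta)$ and $y_0\ne y_d$ be constants.*

1. *The function $\bar\psi$ has finitely many zeros in $[0,T)$, and all are simple. For every $T'<T$ there is $C$, independent of the discretization, such that*

$$\|\bar u_\sigma-\bar u\|_{L^1(0,T')}+\|y_{\bar u_\sigma}(0,\cdot)-y_{\bar u}(0,\cdot)\|_{L^2(0,T)}\le C(\tau+\sqrt{\varepsilon_\sigma}).\tag{7.1}$$

2. *For every $\varepsilon\in(0,4\pi)$ there are $c>0$ and $t_\varepsilon$, independent of $T$ and $\tau$, such that*

$$\inf_{u_\tau\in U_\tau}\|u_\tau-\bar u\|_{L^1(t,t+\ell^2)}\ge c\quad\text{if }\ t_\varepsilon\le t\le T-t_\varepsilon\ \text{ and }\ \tau\ge\ell^2e^{-(4\pi-\varepsilon)t/\ell^2}.$$

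*Proof.* 1. Take $u^\flat=y_0$ for $t<0$, and extend $\bar\psi$ to $(-\infty,T)$ by (3.1), with $\bar\eta=K*u^\flat$. By Lemma 3.4 and Theorem 5.1, the zeros of $\bar\psi$ in $[0,T)$ have finite total multiplicity $M$. Let $N$ be the number of switching points in $(0,T)$.

Adding small polynomials times cutoffs near the zeros, we find $f\in\mathcal G$, compactly supported in $(-\infty,T)$, such that $\bar\psi+f$ changes sign at least $M$ times and $u^\flat+P(D)f$ has the sign of $u^\flat$ for $t<T$. In this range,

$$\bar\psi+f=K(-\cdot)*\big[\mathbf 1_{\{t<T\}}\,K*(u^\flat+P(D)f)\big].$$

Convolution with a one-sided exponential does not increase the number of sign changes, by Rolle's theorem. The same is then true of $K$ and $K(-\cdot)$; see [10]. Since $K$ is supported in $[0,\infty)$, only the values for $t<T$ matter, and we get $M\le N+1$. A multiple zero would give $M\ge N+2$, so all zeros are simple.

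Thus (1.2) holds on $[0,T']$ with $\varrho=1$. As in [3], for $u\in U_{\rm ad}$ and every $\varepsilon>0$,

$$\int_0^T\bar\psi\,(u-\bar u)\,dt\ge\varepsilon\big(\|u-\bar u\|_{L^1(0,T')}-C\varepsilon\big).$$

Optimizing in $\varepsilon$ yields

$$J(u)-J(\bar u)\ge c\|u-\bar u\|_{L^1(0,T')}^2+\tfrac12\|K*(u-\bar u)\|_{L^2(0,T)}^2.$$

Let $\pi_\tau$ be the $L^2$ projection onto $U_\tau$. The function $\pi_\tau\bar u-\bar u$ is supported in at most $N$ cells, where $|\bar\psi|\le C\tau$. As $K\in L^2$, we obtain $J(\pi_\tau\bar u)-J(\bar u)\le C\tau^2$. Finally, $J(\bar u_\sigma)\le J(\pi_\tau\bar u)+2\varepsilon_\sigma$, and (7.1) follows.

2. Let $\omega=10\,e^{(4\pi-\varepsilon)t}$ and $\delta=\min\{-\alpha,\beta\}/6$. By (6.2) and Lemma 6.2, (4.2) holds throughout $[t,t+1]$ if $t_\varepsilon$ is large. Since $\bar u=w_1-\lambda_1^{-2}w_1''$, the mean of $\bar u$ over any subinterval of length $1/\omega$ has modulus at most $3\delta$.

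So $\bar u$ takes each of the values $\alpha$ and $\beta$ in a fixed proportion of such a subinterval, and its $L^1$ distance to the constants there is at least $c/\omega$. The interval $[t,t+1]$ contains $\lfloor\omega\rfloor$ disjoint subintervals of this length, and at most $\omega/10+1$ of them contain a grid point. Summing over the others proves the claim. □
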